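# The Cost of Travel in AI-Assisted Scientific Data Collection: Exact Asymptotic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI system that collects scientific data in the field must travel between the places it samples. Mandel et al. (2021) gave a zero-regret algorithm, TESA, for data collection guided by human-marked keypoints, and left regret bounds and the cost of movement for future work. We determine how well any extension of TESA can do when travel is charged according to a metric. On every fixed instance with at least two keypoints, their external regret plus the distance traveled in $T$ steps is at least $(\kappa-o(1))T^{1/4}$, even if the keypoints and $T$ are known in advance. The constant $\kappa>0$ is given by a patrolling problem on the keypoints. Under their assumption that the human is eventually correct, one algorithm attains this constant on all such instances without knowing the keypoints or $T$. Next, we show that travel puts external regret in conflict with policy regret, and we find all pairs of growth exponents that an algorithm can achieve for the two. Finally, we compute $\kappa$ exactly for evenly spaced keypoints, and within a universal factor for arbitrary keypoints on a line.

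## Introduction

Ecologists, oceanographers and geologists often spend more effort reaching a site than measuring it. Suppose a scientist has marked two interesting places on a reef, and an AI system directs a diver between them. Alternating after every measurement keeps both confidence intervals narrow, but the diver does little except swim. Staying at one place saves the swimming, but leaves the other place poorly understood. The system must decide how long to stay and, with more places, in what order and how often to visit them.

Mandel et al. (2021) formalized data collection in which a human repeatedly marks interesting x-values, called keypoints. Their algorithm TESA has vanishing expected per-step regret, and they name movement in physical space as a challenge for extending it. The challenge is real. Once the marks settle, TESA samples a keypoint only when no other keypoint has fewer samples, so with two or more keypoints its travel grows linearly in time.

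In this paper, we find the limit of any such extension. We fix an instance with $k\ge2$ keypoints and let the number of steps $T$ grow. Our upper bounds assume, as Mandel et al. do, that the human is eventually correct.

- The optimal sum of external regret and travel is $(\kappa+o(1))T^{1/4}$ (Theorems 1 and 2). The lower bound holds for every sequence of samples, so neither a better human nor a better learning method can reduce it.
- The same law holds for the original regret, with no travel charge, if the sampler must walk along a connected graph in which the keypoints do not form a connected set (Theorem 3).
- With travel charged, an algorithm that does not know $T$ can have policy regret $O(T^\alpha)$ and external regret $O(T^\beta)$ exactly when $\alpha\ge1/6$, $\beta\ge1/4$ and $\alpha+\beta\ge1/2$ (Theorem 4).
- The constant has a closed form for evenly spaced keypoints and is NP-hard to compute in general (Theorem 5). On a line, a simple sum determines it within a factor of 12 (Theorem 6).

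The main idea is to measure time by the smallest number of samples at any keypoint. On this clock, extra samples at a keypoint are exactly what allows the sampler to stay away from it. Data collection then becomes a patrolling problem.

## Related Work

The most closely related work is Mandel et al. (2021), from which we take the model, the score and both notions of regret. We know of no earlier regret bound for their model with movement. Lipor et al. (2017) charge for distance in active learning, with the different goal of locating a change point.

Switching costs are well studied for bandits. In stochastic bandits, sampling in blocks preserves the optimal logarithmic regret, including its constant (Agrawal, Hegde, and Teneketzis 1988). In adversarial bandits, minimax regret rises to order $T^{2/3}$ up to logarithms (Dekel et al. 2014), and Koren, Livni, and Mansour (2017) extend this to metrics. In those problems, a learner that knew the best arm could stay there. Ours must keep moving even with complete knowledge. Arora et al. (2018) show that external and policy regret can be incompatible in repeated games. Theorem 4 gives the exact exponents of such a conflict in the present model.

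Balancing a holding cost against a setup cost by a square-root rule goes back to Harris (1913), and our batch sizes follow that rule. Patrols that penalize squared absences appear in Kempe and Klein (2018) and, as average age of information, in Tripathi, Talak, and Modiano (2019), who also prove NP-hardness for their version. Their agents spend time moving, whereas on our clock moves are instantaneous and are paid for by length. Our contribution is the reduction from regret to patrolling, which preserves the leading constant in both directions.

## Problem Setup

Let $\mathcal X=\{1,\dots,N\}$ carry a known metric $\rho$. At each step $t\ge1$ the algorithm samples some $j_t\in\mathcal X$. Let $S_{i,t}$ be the number of samples at $i$ after $t$ steps, called its *count*. An unknown set $K\subseteq\mathcal X$ of keypoints has size $k\ge2$ and diameter $\Delta$. Every $\mathcal I$ steps, a human marks a subset of $\mathcal X$. Only our upper bounds use the following assumption of Mandel et al.

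**Assumption 1.** *Each $i\in\mathcal X$ has an unknown finite threshold $n_i$. At any consultation at which its count is at least $n_i$, the x-value $i$ is marked if and only if $i\in K$.*

Their score uses the confidence width $\sqrt{\ln(2/\delta)/(2x+\epsilon)}$ at count $x$, where $\epsilon>0$ and $0<\delta\le1$. Put $c=\sqrt{2/\ln(2/\delta)}$, $\eta=\epsilon/2$ and $\phi(x)=(x+\eta)^{-1/2}$. The score is then

$$\zeta(S)=F(S)-\sum_{i\notin K}S_i,\qquad F(S)=\frac{ck}{\sum_{i\in K}\phi(S_i)}. \tag{1}$$

All asymptotic notation is for a fixed instance. In upper bounds it may also depend on $\mathcal I$ and the thresholds.

## Defining Regret

Let $A$ be the oracle that always samples a keypoint of least count. The external regret of step $t$ is

$$r_t=\zeta(S_{t-1}+\mathbf 1_{i})-\zeta(S_t),$$

where $i$ is the choice of $A$ at $S_{t-1}$ and $\mathbf 1_i$ is a unit vector. Let $S^A_T$ be the counts obtained by running $A$ from the start. We study

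$$R_T=\sum_{t\le T}r_t,\qquad M_T=\sum_{t=2}^T\rho(j_{t-1},j_t),\qquad W_T=R_T+M_T,$$

$$P_T=\zeta(S_T^A)-\zeta(S_T)+M_T .$$

Thus $W_T$ and $P_T$ are the cumulative external and policy regrets of Mandel et al., each with travel added.

### Properties of the Score Function ζ

Suppose a keypoint with count $s$ is sampled when the least keypoint count is $m$. We call $s-m$ the *lead* of this sample. Regret is nearly proportional to the lead.

**Lemma 1.** *Suppose all keypoint counts lie in $[a,b]$ before a step, where $a\ge0$. A sample at a keypoint has regret $r$ satisfying*

$$\frac{3c}{4k}\,\frac{a+\eta}{(b+1+\eta)^{5/2}}\,(s-m)\ \le\ r\ \le\ \frac{3c}{4k}\,\frac{b+1+\eta}{(a+\eta)^{5/2}}\,(s-m), \tag{2}$$

$$r\ \ge\ c_1\,\frac{s-m}{(s+1)^{3/2}},\qquad c_1=\frac{c\eta}{2k(1+\eta)^{5/2}}. \tag{3}$$

*A sample outside $K$ has $1\le r\le1+\frac{c}{2k}(b+1+\eta)(a+\eta)^{-3/2}$.*

*Proof.* Let $D=\sum_{i\in K}\phi(S_i)$ and

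$$g(x)=\phi(x)-\phi(x+1)=\tfrac12\int_0^1(x+v+\eta)^{-3/2}\,dv.$$

For a keypoint sample,

$$r=ck\,\frac{g(m)-g(s)}{(D-g(m))(D-g(s))}.$$

Both factors of the denominator lie in $[k\phi(b+1),k\phi(m)]$. The numerator is a sum of $s-m$ second differences of $\phi$. Each equals $\phi''(\xi)=\frac34(\xi+\eta)^{-5/2}$ for some $\xi\in[m,s+1]$. This proves (2).

The integral gives $g(m)\ge\frac12(m+1+\eta)^{-3/2}$ and $g(s)/g(m)\le(m+1+\eta)/(s+1+\eta)$. Therefore

$$r\ge\frac ck(m+\eta)(g(m)-g(s))\ge\frac c{2k}\cdot\frac{\eta}{1+\eta}\cdot\frac{s-m}{(s+1+\eta)^{3/2}},$$

which implies (3). Outside $K$ we have $r=1+ck\,g(m)/(D(D-g(m)))$, and $g(m)\le\frac12(a+\eta)^{-3/2}$. □

Let the *spread* $\sigma_t$ be the largest keypoint count minus the smallest after step $t$. Let $Z_t$ be the number of samples outside $K$ so far.

**Lemma 2.** *For $1\le t\le T$,*

$$R_T\ge\frac{c_1\sigma_t(\sigma_t-1)}{2T^{3/2}},\qquad \zeta(S_t^A)-\zeta(S_t)\ge Z_t+\frac{c_1\max(\sigma_t^2-1,0)}{4T^{3/2}}.$$

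*Proof.* Let $s$ and $m$ be the largest and smallest keypoint counts after step $t$. For each $x=m,\dots,s-1$, the most sampled keypoint was sampled at count $x$ with lead at least $x-m$. Summing (3) proves the first bound.

For the second, repeatedly transfer one sample from a keypoint of largest count to one of smallest count, until the spread is at most one. A transfer at spread $\sigma\ge2$ raises $F$ by the regret of a sample with lead $\sigma-1$. By (3), this is at least $c_1(\sigma-1)T^{-3/2}$. Each transfer lowers the spread by at most two, and

$$\sum_{v\ge0}\max(\sigma_t-1-2v,0)\ge(\sigma_t^2-1)/4.$$

Since $F$ is symmetric and increasing in the keypoint counts, its final value is at most $F(S_t^A)$. □

### Patrols

A *patrol* of a set $U$ is a finite cyclic list of visits $(v_j,p_j)$ to points of $U$, in which every point of $U$ appears. The *dwell times* $p_j\ge0$ sum to one, and moves take no time. The *absence* $q_j$ is the total dwell of the visits strictly between visit $j$ and the next visit to $v_j$, cyclically. Define

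$$\ell=\sum_j\rho(v_j,v_{j+1}),\qquad Q=\tfrac12\sum_jq_j^2,\qquad \Gamma(U)=\inf_{\text{patrols of }U}\ell Q .$$

Repeating a patrol twice at double speed doubles $\ell$ and halves $Q$, so their product is a natural measure of quality. Writing $\Gamma=\Gamma(K)$, our constant is

$$\boxed{\kappa=4\sqrt{3c\,\Gamma}\;k^{-3/4}.} \tag{4}$$

**Lemma 3.** *Repeat a patrol of $K$ periodically, and take a window of duration $x$ with a uniformly random start. Let $u_x$ be the number of keypoints it misses and $\lambda_x$ the distance traveled in it. Then $\mathbb E\lambda_x=x\ell$ and $\int_0^\infty\mathbb Eu_x\,dx=Q$. Consequently $\Gamma\ge\Delta/2$.*

*Proof.* Each move occurs once per unit time, which gives the first identity. An absence $q$ contains the window with probability $\max(q-x,0)$, and this integrates to $q^2/2$. Finally, $\lambda_x\ge\Delta(1-u_x)$. Hence $\mathbb Eu_x\ge\max(1-x\ell/\Delta,0)$, and $Q\ge\Delta/(2\ell)$. □

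### Properties of Low-Regret Algorithms

Fix any sequence of samples. Let $\tau_n$ be the first step after which every keypoint has count at least $n$. Define the *surplus* at level $n$ by

$$I_n=\sum_{i\in K}(S_{i,\tau_n}-n).$$

A keypoint sample has $m<n$ exactly when it occurs by step $\tau_n$. Therefore

$$I_n\ \text{is the number of keypoint samples with}\ m<n\le s. \tag{5}$$

The next lemma extracts a patrol from an arbitrary sequence.

**Lemma 4.** *Let $1\le a<b$ be levels that the sequence reaches, and let $M(a,b)$ be the distance traveled from step $\tau_a+1$ to step $\tau_b$. Then*

$$\big(M(a,b)+(k+1)\Delta\big)\sum_{n=a+1}^b\Big(I_n+\frac k2\Big)\ \ge\ \Gamma\,(b-a)^2 .$$

*Proof.* List the keypoint samples of these steps as visits. Give dwell $1/(b-a)$ to those at steps $\tau_{a+1},\dots,\tau_b$, and zero dwell to the rest. Append one visit of zero dwell to each keypoint. By the triangle inequality, the resulting patrol has $\ell\le M(a,b)+(k+1)\Delta$.

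Consider an absence of keypoint $i$ of duration $q/(b-a)>0$. Because of the appended visits, its dwell comes from consecutive levels $n+1,\dots,n+q$ in $(a,b]$. Keypoint $i$ is not sampled from step $\tau_{n+1}$ through step $\tau_{n+q}$. Its count throughout these steps is therefore at least $n+q$, so

$$\sum_{v=1}^q\Big(S_{i,\tau_{n+v}}-(n+v)+\frac12\Big)\ge\frac{q^2}2 .$$

Different absences of $i$ use disjoint levels. Summing over all absences gives $Q(b-a)^2\le\sum_{n=a+1}^b(I_n+k/2)$. The claim follows from $\ell Q\ge\Gamma$. □

**Theorem 1.** *For every $\gamma\in(0,1)$ there are $B$ and $T_0$ such that every sequence of $T\ge T_0$ samples satisfies*

$$(R_T+1)(M_T+B)\ \ge\ (1-\gamma)\,\frac{\kappa^2}4\,\sqrt T . \tag{6}$$

*Consequently $W_T\ge(\kappa-o(1))T^{1/4}$, uniformly over all sequences.*

*Proof.* Fix an integer $J\ge5$, and let $y=T/(kJ)$. By Lemma 2, there is $\theta>0$ such that, for large $T$, the inequality $R_T<\theta\sqrt T$ forces $\sigma_t\le y$ for all $t\le T$. Take

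$$B=\max\{\kappa^2/(4\theta),\ J(k+1)\Delta\}.$$

If $R_T\ge\theta\sqrt T$, then (6) is immediate, so suppose otherwise.

Since $Z_T\le R_T$, every keypoint ends with at least $(T-R_T)/k-y\ge(J-2)y$ samples when $T$ is large. For $2\le u\le J-3$, let *block $u$* consist of the levels $\lfloor uy\rfloor<n\le\lfloor(u+1)y\rfloor$. All these levels are reached.

Divide the regret of each keypoint sample equally among the $s-m$ levels $n\in(m,s]$. If one of them lies in block $u$, all keypoint counts before that sample lie in $[(u-1)y,(u+2)y]$. Once $y\ge1+\eta$, inequality (2) shows that this level's share is at least

$$w_u=\frac{3c}{4k}\,y^{-3/2}\,\frac{u-1}{(u+3)^{5/2}} .$$

By (5), level $n$ receives $I_n$ shares. The sum of $w_uk/2$ over all levels of all blocks is $O(T^{-1/2})$. For large $T$, therefore,

$$R_T+1\ge\sum_u w_u\sum_{n\in\text{block }u}\Big(I_n+\frac k2\Big).$$

Let $M^{(u)}$ be the travel in Lemma 4 for block $u$. The blocks occupy disjoint steps, so $M_T+B\ge\sum_u(M^{(u)}+(k+1)\Delta)$. Each block has at least $y-1$ levels. Cauchy–Schwarz and Lemma 4 now give

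$$\sqrt{(R_T+1)(M_T+B)}\ \ge\ (y-1)\sum_u\sqrt{w_u\Gamma}
=\Big(1-\frac1y\Big)\frac{\kappa T^{1/4}}8\cdot J^{-1/4}\sum_{u=2}^{J-3}\frac{(u-1)^{1/2}}{(u+3)^{5/4}} .$$

The summand is asymptotic to $u^{-3/4}$, so $J^{-1/4}$ times the sum tends to $4$ as $J\to\infty$. Choosing $J$ and then $T_0$ large proves (6). The arithmetic–geometric mean inequality gives $W_T+B+1\ge\sqrt{1-\gamma}\,\kappa T^{1/4}$. □

## An Asymptotically Optimal Patrolling Algorithm

To match the bound we reverse Lemma 4. Our algorithm follows a patrol of the marked points. At each visit it collects just enough samples to last until it returns.

**Algorithm 1: Keypoint Patrolling.** For epochs $h=1,2,\dots$:

1. Set $a=(h-1)^8$, $b=h^8$ and $L=b-a$. Let $U$ be the latest marked set (empty before the first consultation).
2. Sample once at each x-value outside $U$.
3. If $|U|\le1$, raise the count of its point, if any, to $b$, and end the epoch.
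4. Among patrols of $U$ with at most $N+\sqrt h$ visits, choose one minimizing $\ell Q$. Set $w=3c/(4|U|b^{3/2})$ and $\nu=\lceil L\sqrt{wQ/\ell}\,\rceil$.
5. List one visit of zero dwell to each point of $U$, followed by $\nu$ copies of the patrol with dwell times multiplied by $L/\nu$. The *clock* of a visit is $a$ plus the dwell of all earlier visits in the list.
6. Go through the list. At a visit to $i$, sample $i$ until its count is at least the clock of its next visit, or at least $b$ if there is none. Skip visits that need no samples.

The minimum in step 4 exists because there are finitely many visit orders and the dwell times range over a compact set.

**Theorem 2.** *Under Assumption 1, Algorithm 1 has $W_T=(\kappa+o(1))T^{1/4}$ on every instance with $k\ge2$.*

*Proof.* By induction, after epoch $h$ every count is at most $h^8$, with equality on $U$. Each x-value is also sampled in every epoch. By Assumption 1, all sufficiently late epochs therefore have $U=K$ and begin with every keypoint count equal to $a$. The earlier epochs cost $O(1)$ in total.

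Consider a late epoch. All keypoint counts stay in $[a,b]$, and $b/a\to1$. By Lemma 1, a keypoint sample costs at most $(1+o(1))w$ times its lead, and step 2 has regret $O(1)$.

Take a visit to $i$. Let $\theta$ be its clock plus its dwell. Let $\theta+q$ be the clock of the next visit to $i$, or $b$ if there is none. During this visit, every other keypoint has count at least $\lceil\theta\rceil$. Indeed, if it occurs earlier in the list, its count has been raised to the clock of a later visit or to $b$. If it does not, we are in the opening visits and $\theta=a$.

A sample of $i$ at count $s$ thus has lead at most $\max(s-\lceil\theta\rceil,0)$, and $s<\lceil\theta+q\rceil$. Since $\lceil\theta+q\rceil-\lceil\theta\rceil<q+1$, the leads in this visit sum to at most $q(q+1)/2$.

The numbers $q$ are the absences of the $\nu$ scaled copies, except that one absence of each keypoint is split between the start and the end of the epoch. Splitting cannot increase a sum of squares. Hence all the leads in the epoch sum to at most $QL^2/\nu+kL/2$.

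Travel is at most $\nu\ell+O(1)$, since skipping visits cannot lengthen a route. Also $wL=o(1)$. The epoch therefore costs at most

$$(1+o(1))\frac{wQL^2}\nu+\nu\ell+O(1)\ \le\ (2+o(1))L\sqrt{w\ell Q}+\ell+O(1).$$

Now $\ell Q\to\Gamma$, $\ell=O(\sqrt h)$ and $L\sim8h^7$. The last expression is thus $(8\sqrt{3c\Gamma/k}+o(1))h$. If step $T$ lies in a late epoch $H$, then $k(H-1)^8\le T$. Summing over epochs gives

$$W_T\le\big(4\sqrt{3c\Gamma/k}+o(1)\big)H^2\le(\kappa+o(1))T^{1/4}.$$

Theorem 1 gives the reverse inequality. □

### Walking on a Graph

Movement can also be a constraint. Let $G$ be a connected graph on $\mathcal X$, and require consecutive samples to be equal or adjacent in $G$. For $i,i'\in U$, let $\rho_U(i,i')$ be the least number of vertices outside $U$ on a path from $i$ to $i'$. This is a pseudometric on $U$.

**Theorem 3.** *Suppose $K$ does not induce a connected subgraph of $G$, and compute $\kappa$ from $\rho_K$. Then $\kappa>0$, and every permitted sequence has $R_T\ge(\kappa-o(1))T^{1/4}$. Under Assumption 1, an algorithm that knows neither $K$ nor $T$ attains $R_T=(\kappa+o(1))T^{1/4}$.*

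*Proof.* Lemmas 3 and 4 and Theorem 1 hold unchanged for a pseudometric of positive diameter. In particular $\kappa>0$.

For the lower bound we may assume $Z_T\le\kappa T^{1/4}$, since $R_T\ge Z_T$. Delete the samples outside $K$. The remaining $T-Z_T$ samples keep their regrets, and their travel in $\rho_K$ is at most $Z_T$. Each deleted sample had regret at least one. So $R_T$ is at least the regret plus travel of the shortened sequence, and Theorem 1 applies.

For the upper bound, run Algorithm 1 with $\rho_U$, taking $\nu=1$ when $U$ is connected. Move along simple paths, and choose paths realizing $\rho_U$ between points of $U$. Call the samples taken on the way *transit samples*.

When $U$ is disconnected, $\ell\ge1$ and $Q\le N$, so $\nu=O(h)$. Each epoch thus has $O(h^{3/2})$ transit samples. After epoch $h$, all counts lie between $h$ and $h^8+O(h^{5/2})$, and those on $U$ are at least $h^8$. As before, $U=K$ in all late epochs, and Lemma 1 gives the weight $(1+o(1))w$.

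The bound on the leads of scheduled samples used only lower bounds on the other counts, so it still holds. A transit sample in $K$ costs $O(wL)=O(h^{-5})$. At most $\nu\ell+O(1)$ transit samples lie outside $K$, and each costs $1+o(1)$. The cost of an epoch is therefore asymptotically the same as in Theorem 2. □

## Comparing Regret Definitions

With free movement and known keypoints, $A$ has zero regret under both definitions. With travel, the two definitions call for different algorithms. Here an algorithm produces one infinite sequence and is evaluated at every $T$. This matters for policy regret, since one visit to each keypoint gives $P_T=O(1)$ if both $K$ and $T$ are known.

**Theorem 4.** *Let $k\ge2$ and $\alpha,\beta>0$. If an algorithm has $\mathbb EP_T=O(T^\alpha)$ and $\mathbb EW_T=O(T^\beta)$ on some instance, then*

$$\alpha\ge\tfrac16,\qquad\beta\ge\tfrac14,\qquad\alpha+\beta\ge\tfrac12 .$$

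*Conversely, for any such pair, one deterministic algorithm achieves both bounds on every instance satisfying Assumption 1.*

*Proof.* Theorem 1 gives $\beta\ge1/4$. Take square roots in (6), take expectations, and apply Cauchy–Schwarz. This shows $\mathbb E(R_T+1)\,\mathbb E(M_T+B)=\Omega(\sqrt T)$. Since $R_T\le W_T$, and $M_T\le P_T$ by Lemma 2, we get $\alpha+\beta\ge1/2$.

To prove $\alpha\ge1/6$, we show that $\sum_{t\le2T}P_t=\Omega(T^{7/6})$ uniformly over all sequences. Each $P_t$ is nonnegative. Suppose first that the first $T$ steps contain at least $T^{1/6}$ switches, or at least $T^{1/6}$ samples outside $K$. Then $P_t=\Omega(T^{1/6})$ throughout $[T,2T]$, and we are done.

Otherwise, for large $T$, these steps contain at most $T^{1/6}+1$ maximal runs at keypoints, of total length at least $T/2$. During a run of length $z$ at $i$, the difference between the counts of $i$ and of another fixed keypoint takes $z$ consecutive integer values. The run therefore contributes at least $(z^3-z)/12$ to $\sum_t\sigma_t^2$. By convexity,

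$$\sum_{t\le T}\sigma_t^2\ge\frac1{12}\left(\frac{(T/2)^3}{(T^{1/6}+1)^2}-T\right)=\Omega(T^{8/3}).$$

Lemma 2 now gives $\sum_{t\le T}P_t=\Omega(T^{7/6})$.

For the converse, let $1/p=\min(\alpha,1/4)$, so that $4\le p\le6$. In epoch $h$, sample each unmarked point once. Then raise each marked point in turn to count $b=\lceil h^p\rceil$. As in Theorem 2, late epochs have the correct marks and begin with all keypoint counts equal to $a=\lceil(h-1)^p\rceil$. Here $L=b-a=O(h^{p-1})$, and step $T$ lies in an epoch $H=O(T^{1/p})$. Both $M_T$ and $Z_T$ are $O(H)$.

By Lemma 1, the keypoint samples of epoch $h$ cost $O(L^2a^{-3/2})=O(h^{p/2-2})$. Hence

$$W_T=O(H+H^{p/2-1})=O(T^{1/2-1/p})=O(T^\beta).$$

Let $\bar S=(T-Z_T)/k$ be the mean keypoint count. Jensen's inequality gives $F(S_T^A)\le c\sqrt{T/k+\eta}$. Taylor's theorem at $\bar S$ gives $F(S_T)\ge c\sqrt{\bar S+\eta}-O(L^2a^{-3/2})$, with $a$ and $L$ taken from epoch $H$. Therefore

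$$P_T=O(H+H^{p/2-2})=O(T^{1/p})=O(T^\alpha).\qquad\square$$

## Evaluating the Constant

### Evenly Spaced Keypoints

**Theorem 5.** *Suppose all distances between keypoints are at least $d>0$, and the keypoints can be ordered so that consecutive ones are at distance exactly $d$. Then*

$$\Gamma=\tfrac12(k-1)^2d,\qquad\kappa=2\sqrt{6cd}\,(k-1)\,k^{-3/4}.$$

*For general metrics, computing $\Gamma$ is NP-hard, even if all distances are 1 or 2.*

The first statement covers unit switching costs, arithmetic progressions, and full rectangular grids.

*Proof.* In Lemma 3 we have $\lambda_x\ge d(k-1-u_x)$. So $\mathbb Eu_x\ge\max(k-1-x\ell/d,0)$, and integration gives $\ell Q\ge(k-1)^2d/2$. For equality, sweep back and forth along the ordering, dwelling for $1/2$ at each end and nowhere else. Then $\ell=2(k-1)d$. All $2(k-1)$ absences equal $1/2$, so $Q=(k-1)/4$.

Given a graph on $k$ vertices, put adjacent vertices at distance 1 and all other pairs at distance 2. If the graph has a Hamiltonian path, then $\Gamma=(k-1)^2/2$. If it has none, a window with $u_x=0$ has $\lambda_x\ge k$. Every window then satisfies both $\lambda_x\ge k-1-u_x$ and $\lambda_x\ge k-2u_x$. By Lemma 3,

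$$\Gamma\ge\int_0^\infty\max\Big\{k-1-z,\ \frac{k-z}2,\ 0\Big\}\,dz=\frac{(k-1)^2+1}2 .$$

Deciding whether a Hamiltonian path exists is NP-complete (Garey and Johnson 1979). □

### Keypoints on a Line

Mandel et al. work with one-dimensional x-values, so the line deserves a formula of its own. For $o\in K$, let $d_1\ge\dots\ge d_{k-1}$ be the distances from $o$ to the other keypoints. Define

$$\Psi_o=\sum_{u=1}^{k-1}\sqrt{d_u/u},\qquad\Psi=\min_{o\in K}\Psi_o .$$

The proof below divides the cost of a trip among its destinations using the cost shares of Littlechild and Owen (1973). It also uses a variant of Stechkin's inequality, which we prove directly.

**Theorem 6.** *If the keypoints lie on a line and $\rho$ is distance along it, then $\Psi/4\le\sqrt\Gamma\le3\Psi$.*

*Proof.* **Lower bound.** Take a patrol. Let $Q_i$ be the part of $Q$ due to absences of $i$, and choose $o$ minimizing $Q_o$. The visits to $o$ cut the patrol into *excursions*, whose durations are the absences of $o$. Number the other keypoints $u=1,\dots,k-1$ by decreasing distance from $o$. Let $f_u\ge1$ be the number of excursions that visit $u$.

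The period is covered by these $f_u$ excursions and the $f_u$ stretches between them. The stretches lie in distinct absences of $u$. Cauchy–Schwarz gives $1\le\sqrt{2f_uQ_o}+\sqrt{2f_uQ_u}$, and so $Q_u\ge1/(8f_u)$.

Put $d_k=0$ and $y_u=2\sum_{j=u}^{k-1}(d_j-d_{j+1})/j$. These numbers are nonnegative and nonincreasing, and

$$u\,y_u+\sum_{j>u}y_j=2d_u. \tag{7}$$

An excursion whose smallest index is $u$ has length at least $2d_u\ge\sum_{j\ge u}y_j$. Summing over excursions gives $\ell\ge\sum_uf_uy_u$. Hence

$$\ell Q\ge\tfrac18\Big(\sum_u\sqrt{y_u}\Big)^2 .$$

Now consider the norm $\|z\|=\sum_u\big(z_u^2+\frac1u\sum_{j>u}z_j^2\big)^{1/2}$. On the indicator of $\{1,\dots,n\}$ it equals $\sum_{u\le n}\sqrt{n/u}\le2n$. The vector $z_u=\sqrt{y_u}$ is a nonnegative combination of such indicators, so $\|z\|\le2\sum_uz_u$. By (7), $\|z\|=\sqrt2\,\Psi_o$. Thus $\sqrt{\ell Q}\ge\Psi_o/4$.

**Upper bound.** Fix $o$. For each $j\ge0$ with $2^j\le k-1$, let group $j$ contain the keypoints with $2^j\le u<2^{j+1}$. Put $D_j=d_{2^j}$ and $\Sigma=\sum_j\sqrt{2^jD_j}$. On a line, a round trip from $o$ through group $j$ has length at most $4D_j$.

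Dwell only at $o$, and make this trip at $\lceil\Lambda\sqrt{2^j/D_j}\,\rceil$ equally spaced times, where $\Lambda$ is large. Then $\ell\le4\Lambda\Sigma+O(1)$ and $Q\le\Sigma/(2\Lambda)$. Letting $\Lambda\to\infty$ gives $\Gamma\le2\Sigma^2$.

The term $j=0$ of $\Sigma$ is the first term of $\Psi_o$. For $j\ge1$, the terms of $\Psi_o$ with $2^{j-1}<u\le2^j$ sum to at least $\frac12\sqrt{2^jD_j}$. So $\Sigma\le2\Psi_o$, and $\sqrt\Gamma\le2\sqrt2\,\Psi_o\le3\Psi_o$. □

**Example.** For $K=\{1,\dots,k-1,k^2\}$, taking $o=1$ gives $\Psi\le3k$, so $\Gamma=O(k^2)$. A patrol that visits each keypoint once has $\ell\ge2(k^2-1)$. Its $k$ absences sum to $k-1$, so $Q\ge(k-1)^2/(2k)$ and $\ell Q=\Omega(k^3)$. Substituting such a patrol in (4) inflates the constant by a factor $\Omega(\sqrt k)$. A good patrol visits the remote keypoint less often and collects more samples each time.

## Discussion and Conclusion

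We have found how far keypoint sampling can be improved when the sampler must travel. With at least two keypoints, the leading term of external regret depends only on their geometry and the confidence level. An eventually correct human is enough to attain it, so learning the keypoints costs nothing to first order. The choice between external and policy regret becomes a real design decision, because their best rates cannot be achieved together.

Our results have limits. They are asymptotic, and the lower-order terms in the upper bounds depend on the human's thresholds. They concern cumulative regret, rather than the per-step limit studied by Mandel et al. Step 4 of Algorithm 1 is an exhaustive search. However, the proof of Theorem 2 also applies to any fixed patrol, with its $\ell Q$ in place of $\Gamma$, so the explicit patrols above can be used instead. The best constant for policy regret remains open, and we have not tested the algorithm with human subjects.

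## Ethics Statement

Mandel et al. caution that adaptive allocation can confuse differences between conditions with changes over time. Long stays at one site may increase this risk, and our regret does not measure it. Comparisons between sites in a changing environment should be confirmed by an experiment designed for that purpose.
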